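\documentclass[12pt]{article}
\usepackage{amsfonts,latexsym,fullpage,amsmath,amssymb}

\newcommand{\B}{{\cal B}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\qed}{\hfill $\Box$}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\title{Learning sparse Bayesian networks with almost linear\\
sample size faster than exhaustive search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian network on $n$ ordered variables with in-degree $\Delta$
can be learned by examining all $(\Delta+1)$-tuples. We show that this
search can be avoided if the conditional probabilities are bounded
away from zero. For every $\gamma>0$ there is a $\theta<1$,
independent of $\Delta$, such that a network of in-degree $\Delta$
close to the joint distribution is found from $O(n^{1+\gamma})$
observations in time $n^{\theta\Delta+O(1)}$. A linear sample suffices
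if no arrow is weaker than $n^{\gamma-1/2}$. If the arrows have
constant strength, the exact graph is found from $O(\log n)$
observations in time $O(n^{0.8\Delta+2})$. For arbitrary conditional
probabilities we determine the required sample size including its
leading constant: it is $(1+o(1))\Delta n\ln n/\epsilon$ for expected
relative entropy $\epsilon$.
\end{abstract}

\section{Introduction}
A joint distribution of many variables can be estimated from a sample
of realistic size only if its dependencies are restricted. Wocjan,
Janzing and Beth \cite{WJB} studied the following restriction. The $n$
variables have a known order, and each of them depends directly on at
most $\Delta$ of its predecessors, which are unknown. They
reconstructed a graph from the probabilities of all
$(2\Delta+1)$-tuples, using about $n^{2\Delta+1}$ independence tests.
They also showed that a sample of at most linear size gives all these
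probabilities to any fixed accuracy.

Later work controls the error of the joint distribution itself. For
fixed accuracy, in-degree and alphabet, $O(n\log n)$ observations
suffice in total variation and $\Omega(n)$ are needed \cite{CDKS,BCD}.
Up to logarithmic factors the same holds in relative entropy
\cite{BGJSV}, and for trees the logarithm is known to be necessary
\cite{Koehler}. The running time is less well understood. The standard
method scores every possible parent set of every node
\cite{Hoeffgen,TK} and therefore takes at least of the order of
$n^{\Delta+1}$ steps. Faster methods such as \cite{BH,GA} need
additional conditions on the interactions between the variables. For
one special network, a noisy parity of independent uniform bits,
Valiant \cite{Valiant} and Karppa, Kaski and Kohonen \cite{KKK} beat
exhaustive search by means of fast matrix multiplication.

Here we beat exhaustive search for all networks whose conditional
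probabilities are bounded away from zero. This amounts to a lower
bound on the probabilities of short tuples, which is also needed if
the independence tests of \cite{WJB} are to be run on frequencies of
fixed accuracy. We assume neither faithfulness nor a bound on the
number of children. The output is a network of in-degree at most
$\Delta$. For fixed accuracy and confidence,
Theorems~\ref{Main} and~\ref{Linear} give the following bounds, where
$\gamma>0$ is arbitrarily small and $\theta<1$ depends only on
$\gamma$.

\begin{center}
\begin{tabular}{l|l|l|l}
strength of arrows & result & sample size & time\\ \hline
arbitrary & distribution & $O(n^{1+\gamma})$ & $O(n^{\theta\Delta+6})$\\
at least $n^{\gamma-1/2}$ & graph and distribution & $O(n)$ &
$O(n^{\theta\Delta+5})$\\
at least a constant & graph & $O(\log n)$ & $O(n^{0.8\Delta+1.8})$
\end{tabular}
\end{center}

To our knowledge these are the first bounds for this class in which
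the coefficient of $\Delta$ is smaller than one. The first two rows
improve on $n^{\Delta+1}$ when $\Delta$ is large in terms of $\gamma$,
and the last row does so for $\Delta\ge5$. Two further results concern
networks without positivity. Theorem~\ref{Size} gives their required
sample size with the exact leading constant. Theorem~\ref{Hard} shows
that the speed-up does not extend to them unless the strong
exponential time hypothesis fails.

The correlation search of \cite{Valiant,KKK} lists the large
correlations quickly only if nearly all others are much smaller. In a
Bayesian network, however, every tuple may be strongly correlated with
a given node. Moreover, we have to find dependencies of size about
$n^{-1/2}$, which is only slightly above the sampling error. We
therefore reweight the data with the part of the network that has
already been learned. After this reweighting only few correlations are
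large, and one of them reveals a missing parent.

\section{Bayesian networks}
We first fix the notation. The variables $X_1,\dots,X_n$ take values
in $\{1,\dots,d\}$ with $d\ge2$. A {\em tuple} $\pi=(W,c)$ consists of
a set $W$ of indices and a value $c_i$ for each $i\in W$. Its length
is $|W|$. We write $x_W$ for the restriction of $x$ to $W$.

\begin{definition}[Sparse networks]${}$\\
The class $\B$ consists of all distributions
\[
P(x)=\prod_{j=1}^n p_j(x_j|x)
\]
in which the {\em table} $p_j(\cdot|x)$ is a probability distribution
that depends only on $x_{S_j}$, for a set of {\em parents}
$S_j\subseteq\{1,\dots,j-1\}$ with $|S_j|\le\Delta$. The subclass
$\B_\alpha$, for $\alpha>0$, is defined by $p_j(a|x)\ge\alpha$ for all
$j,a,x$.
\end{definition}

For $P\in\B_\alpha$ the tables are unique. We let $S_j$ contain only
those indices on which $p_j$ really depends. The graph of $P$ has an
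arrow $i\to j$ for each $i\in S_j$.

\begin{definition}[Strength]${}$\\
The strength of $i$ in the table $p_j$ is the maximum of
$|p_j(a|x)-p_j(a|x')|$ over all $a$ and all $x,x'$ that differ only at
position $i$. For $i\in S_j$ we call it the strength of the arrow
$i\to j$.
\end{definition}

We measure errors by the relative entropy
$D(P\|Q)=\sum_xP(x)\ln(P(x)/Q(x))$. Let $q_j$ be the conditional
distribution of $X_j$ given its predecessors under $Q$. Then
\begin{equation}\label{eq:chain}
D(P\|Q)=\sum_j\E_P\,D\big(p_j(\cdot|X)\,\|\,q_j(\cdot|X)\big)\,.
\end{equation}
We also use the standard inequalities
\begin{equation}\label{eq:pinsker}
\frac12\Big(\sum_a|p(a)-q(a)|\Big)^2\le D(p\|q)
\le\sum_a\frac{(p(a)-q(a))^2}{q(a)}=\sum_a\frac{p(a)^2}{q(a)}-1\,.
\end{equation}

A sample consists of $l$ independent observations $x^1,\dots,x^l$ from
$P$. The learner knows the order and the parameters of the class. Time
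is the number of arithmetic operations and comparisons. Constants in
the $O$-notation may depend on $d,\Delta,\alpha$ and on the exponents
$s,\theta$ introduced in Section~5.

\section{The required sample size}
Before restricting the running time we ask how many observations are
needed at all. Let
\[
R(n,l):=\inf_Q\sup_{P\in\B}\E\,D(P\|Q)\,,
\]
where $Q$ runs over all estimators based on $l$ observations. Their
values may be arbitrary distributions. The upper bound below combines
add-one tables with the mixture estimator of \cite{YB}, as was done in
\cite{BGJSV}. The new point is that its leading constant is optimal.
The lower bound is modelled on the single-spike argument for sparse
normal means \cite{DJ}.

\begin{theorem}[Exact asymptotics of the sample size]${}$\\\label{Size}
Fix $d\ge2$ and $\Delta\ge1$. If $n\to\infty$ and $l/\ln n\to\infty$,
then
\[
R(n,l)=(1+o(1))\,\frac{\Delta\,n\ln n}{l}\,.
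\]
The same holds with $\B_\alpha$ in place of $\B$ if $\alpha\le1/(2d)$.
\end{theorem}
{\bf Proof:}
For the upper bound split the sample into parts of sizes $l_1$ and
$l_2$, and fix $j$. There are at most $n^\Delta$ sets $S$ of
$\min\{\Delta,j-1\}$ predecessors. For each of them put
$q_S(a|b):=(N_{ab}+1)/(N_b+d)$. Here $N_b$ counts the observations in
the first part with $x_S=b$, and $N_{ab}$ counts those that also have
$x_j=a$. A binomial variable $N$ with parameters $m,p$ satisfies
$\E\,(N+1)^{-1}\le((m+1)p)^{-1}$. Let $S\supseteq S_j$. Given $N_b$,
the expected error of $q_S(\cdot|b)$ is then at most $(d-1)/(N_b+1)$
by (\ref{eq:pinsker}). Averaging over $N_b$ and $b$ shows that $q_S$
has expected error at most $d^{\Delta+1}/(l_1+1)$.

For $t=0,\dots,l_2$ let $q^{(t)}$ be the average of all the tables
$q_S$, weighted by their likelihoods on the first $t$ observations of
the second part. Let $q_j$ be the mean of the $q^{(t)}$. For the
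analysis append one more observation to the second part. The product
$\prod_tq^{(t)}(x^{t+1}_j|x^{t+1})$ telescopes to the mean of the
likelihoods, so it is at least $n^{-\Delta}$ times the likelihood of
any one $q_S$. Take logarithms and expectations and use convexity. It
follows that the expected error of $q_j$ exceeds that of $q_S$ by at
most $\Delta\ln n/(l_2+1)$. Summing over $j$ and optimizing the split
gives
\[
R(n,l)\le\frac nl\Big(\sqrt{\Delta\ln n}+\sqrt{d^{\Delta+1}}\Big)^2 .
\]

For the lower bound let $\sigma_i:=1$ if $x_i=1$ and $\sigma_i:=-1$
otherwise, and put $\sigma_S:=\prod_{i\in S}\sigma_i$. We specify the
distribution of the signs. A variable with sign $-1$ takes a uniformly
random value in $\{2,\dots,d\}$. Fix $0<\gamma<1$ and set
\[
m:=\lceil n/\ln n\rceil\,,\qquad N:=\binom m\Delta\,,\qquad
\rho^2:=2(1-\gamma)\ln N/l\,.
\]
The first $m$ signs are independent and uniform. For each $j>m$ choose
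independently a uniformly random $\Delta$-subset $S_j$ of
$\{1,\dots,m\}$, and give $\sigma_j$ the conditional probability
$(1+\rho\sigma_j\sigma_{S_j})/2$. Since $\rho\to0$, these networks
belong to $\B_{1/(2d)}$ for large $n$.

Given the sample and the predecessors of $X_j$ in a new observation,
the posterior probability $w_S$ of $S_j=S$ is proportional to
$L_S:=\prod_t(1+\rho\sigma^t_j\sigma^t_S)$. The mean of the $j$th term
in (\ref{eq:chain}) is smallest if $q_j$ is the posterior mean of
$p_j$. By (\ref{eq:pinsker}) and the orthonormality of the $\sigma_S$,
it is therefore at least
\[
\frac{\rho^2}2\,\E\Big(\sigma_{S_j}-\sum_Sw_S\sigma_S\Big)^2
\ge\frac{\rho^2}2\,\E(1-w_{S_j})^2 .
\]
Now condition on $S_j$. The variable $\ln L_{S_j}$ has mean
$(1-\gamma+o(1))\ln N$ and variance $O(\ln N)$. Hence
$L_{S_j}\le T:=N^{1-\gamma/2}$ with probability $1-o(1)$. The vectors
$(\sigma^t_j\sigma^t_S)_t$ with $S\ne S_j$ are uniform and pairwise
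independent. So the corresponding variables $L_S\one[L_S\le T]$ are
pairwise independent. They have mean $\Pr(L_{S_j}\le T)=1-o(1)$ and
variance at most $T$. By Chebyshev's inequality their sum exceeds
$N/2$ with probability $1-o(1)$. Thus $w_{S_j}\to0$ in probability,
and the risk is at least $(1-o(1))(n-m)\rho^2/2$. Finally,
$\ln N=(1+o(1))\Delta\ln n$, and $\gamma$ was arbitrary. \qed

\medskip
In particular, a sample of strictly linear size does not suffice for
the joint distribution unless very weak arrows are excluded.

\section{Networks with positive tables}
We now construct the statistics that reveal the parents of a node.
From here on let $\Delta\ge3$ and $P\in\B_\alpha$, and put
\[
k:=2\lceil\Delta/2\rceil\,,\qquad\nu:=\alpha/2\,,\qquad
\chi:=\nu^\Delta2^{-\Delta-3}\,.
\]

\begin{definition}[Weights]${}$\\
Let $Q$ be a distribution of an initial segment of the variables whose
tables satisfy $q_i\ge\nu$. Define
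\[
u^Q_{i,c}(x):=\frac{\nu\,\one[x_i=c]}{q_i(c|x)}\in[0,1]\,,\qquad
z^Q_{i,c}:=u^Q_{i,c}-\nu\in[-1,1]\,.
\]
For $\pi=(W,c)$ let $u^Q_\pi:=\prod_{i\in W}u^Q_{i,c_i}$ and
$z^Q_\pi:=\prod_{i\in W}z^Q_{i,c_i}$.
\end{definition}

The $u^Q_\pi$ are inverse probability weights in the sense of
\cite{HT}. The $z^Q_\pi$ are closely related to the orthonormal basis
that Heidari and Khardon \cite{HK} attach to a binary Bayesian
network. With our normalization they need not be orthogonal, but they
still satisfy a Bessel inequality.

Under $Q$, the conditional mean of $u^Q_{i,c}$ given the predecessors
of $X_i$ is $\nu$. Removing the factors one at a time, starting with
the last, we obtain
\begin{equation}\label{eq:mean}
\E_Q\,u^Q_{(W,c)}=\nu^{|W|}\,.
\end{equation}
For $Q=P$ this implies $P(X_W=c)\ge\alpha^{|W|}$.

\begin{theorem}[Bessel inequality]${}$\\\label{Bessel}
Every function $g$ satisfies
$\sum_\pi(\E_Q\,gz^Q_\pi)^2\le2\,\E_Q\,g^2$, where the sum runs over
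all tuples.
\end{theorem}
{\bf Proof:}
We omit the index $Q$. We claim that every combination
$F=\sum\lambda_\pi z_\pi$ of tuples of length $r$ satisfies
$\E F^2\le\nu^r\sum\lambda_\pi^2$. This is clear for $r=0$. For $r>0$
sort the tuples by their last entry, so that
$F=\sum_i\sum_cz_{i,c}F_{i,c}$. Here $F_{i,c}$ is a combination of
tuples of length $r-1$ on the predecessors of $X_i$. Given these
predecessors, the $i$th term has mean zero and variance at most
\[
\sum_c\frac{\nu^2F_{i,c}^2}{q_i(c|x)}\le\nu\sum_cF_{i,c}^2\,.
\]
The terms for different $i$ are therefore orthogonal, and
$\E F^2\le\nu\sum_{i,c}\E F_{i,c}^2$. The claim follows by induction.

Now take $\lambda_\pi:=\E\,gz_\pi$. Then $\sum\lambda_\pi^2=\E\,gF$,
and the Cauchy--Schwarz inequality gives
$\sum\lambda_\pi^2\le\nu^r\,\E g^2$. Sum over $r\ge0$ and use
$\nu\le1/2$. \qed

\medskip
The data are drawn from $P$, whereas the weights have to be computed
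from estimated tables. For the rest of this section fix a node $j$.
Let $Q$ be a distribution of $X_1,\dots,X_{j-1}$ with
\begin{equation}\label{eq:close}
|q_i(c|x)-p_i(c|x)|\le\zeta\le\frac{\alpha\chi}{2k}
\qquad\mbox{for all }i<j\mbox{ and all }c,x\,.
\end{equation}
Then $q_i\ge\nu$. Replacing $Q$ by $P$ changes each factor $u_{i,c}$
or $z_{i,c}$ by at most $\zeta/\alpha$, and a product of $r$ such
factors by at most $r\zeta/\alpha$. All tuples below lie on
$\{1,\dots,j-1\}$.

\begin{theorem}[Few large correlations]${}$\\\label{Few}
Let $g$ be a function of $x_1,\dots,x_{j-1}$ with $|g|\le h$, and let
$t>0$. Assume that $dn\zeta^2\le\nu$ or that $t\ge2kh\zeta/\alpha$.
Then at most $8h^2/t^2$ tuples of length at most $k$ satisfy
$|\E_P\,gz^Q_\pi|\ge t$.
\end{theorem}
{\bf Proof:}
In the first case let $P$ denote the marginal on the first $j-1$
variables. Summing out the variables from last to first and using the
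identity in (\ref{eq:pinsker}), we get
\[
\E_Q(P/Q)^2=\sum_x\prod_{i<j}\frac{p_i(x_i|x)^2}{q_i(x_i|x)}
\le(1+d\zeta^2/\nu)^n\le e\,.
\]
Theorem~\ref{Bessel} for the function $gP/Q$ now gives
$\sum_\pi(\E_P\,gz^Q_\pi)^2\le2eh^2\le8h^2$. In the second case every
tuple in question satisfies $|\E_P\,gz^P_\pi|\ge t/2$, and we apply
Theorem~\ref{Bessel} with $P$ in place of $Q$. \qed

\medskip
To measure how much a set $S$ of predecessors leaves unexplained, put
\[
o(S):=\max\{|p_j(a|x)-p_j(a|x')|\,:\,1\le a\le d,\ x_S=x'_S\}\,.
\]
For $S\subseteq V\subseteq\{1,\dots,j-1\}$ the probability
$P(X_j=a|x_V)$ is an average of values $p_j(a|x')$ with $x'_S=x_S$.
Hence
\begin{equation}\label{eq:osc}
|P(X_j=a|x_V)-p_j(a|x)|\le o(S)\,.
\end{equation}
In the next theorem the current prediction is subtracted before the
weights are applied, as in doubly robust estimation \cite{RRZ}. This
makes the error caused by the weights proportional to the signal
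$o(S)$, however small that is.

\begin{theorem}[Missing parents from correlations]${}$\\\label{Missing}
Let $S\subseteq S_j$ and $o:=o(S)>0$. Suppose that
$|f(a|b)-P(X_j=a|X_S=b)|\le o$ for all $a,b$, and put
\begin{equation}\label{eq:label}
y^Q_{S,a,b}(x):=\big(\one[x_j=a]-f(a|b)\big)\,u^Q_{(S,b)}(x)\,.
\end{equation}
Then $|\E_P(y^Q_{S,a,b}|X_1,\dots,X_{j-1})|\le2o$ for all $a,b$.
Furthermore, there are $a,b$ and a nonempty tuple $\pi$ on
$S_j\setminus S$ such that $|\E_P\,y^Q_{S,a,b}\,z^Q_\pi|\ge2\chi o$.
\end{theorem}
{\bf Proof:}
The conditional expectation equals
$(p_j(a|x)-f(a|b))\,u^Q_{(S,b)}(x)$. It vanishes unless $x_S=b$. For
$x_S=b$ the first factor has modulus at most $2o$ by (\ref{eq:osc}).

Let $U:=S_j\setminus S$. Choose $a,b$ and values $v,v'$ on $U$ with
$p_j(a|b,v)-p_j(a|b,v')=o$. We first use the exact weights and write
$y^P:=y^P_{S,a,b}$. By Eq.~(\ref{eq:mean}),
\[
\E_P\,y^Pu^P_{(U,v)}=\nu^{|S_j|}\big(p_j(a|b,v)-f(a|b)\big)\,,
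\]
and likewise for $v'$. The difference of these two numbers is at least
$\nu^\Delta o$. Insert the expansion
\[
u^P_{(U,v)}=\sum_{W\subseteq U}\nu^{|U\setminus W|}\,z^P_{(W,v_W)}
\]
and its analogue for $v'$. The terms with $W=\emptyset$ cancel. Fewer
than $2^{\Delta+1}$ terms remain, each with a coefficient of modulus
at most one. So some nonempty tuple $\pi$ on $U$ has
$|\E_P\,y^Pz^P_\pi|\ge\nu^\Delta2^{-\Delta-1}o=4\chi o$.

Passing to the weights of $Q$ changes $u_{(S,b)}z_\pi$ by at most
$k\zeta/\alpha$, and only where $x_S=b$. After conditioning on the
predecessors of $X_j$ we see that the expectation changes by at most
$2ok\zeta/\alpha\le\chi o$. \qed

\section{Finding the large correlations of $k$-tuples}
Next we need to locate the few large correlations without computing
all of them. The cost depends on the gap between a threshold $\rho$
and a background level $\rho^s$.

\begin{definition}[Admissible exponents]${}$\\
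Let $0<\kappa\le1$ and $\mu\ge2$ be such that an
$M\times\lceil M^\kappa\rceil$ matrix can be multiplied by an
$\lceil M^\kappa\rceil\times M$ matrix in time $O(M^\mu)$. A pair
$(s,\theta)$ is admissible if $s>1$ and, for some such $\kappa$ and
$\mu$,
\[
\theta=\frac{\mu}{2+\kappa(1-1/s)}<1\,.
\]
\end{definition}

For $\kappa=0.3$ every $\mu>2$ is possible \cite{LeGall}. Hence {\em
every} $s>1$ belongs to an admissible pair. For $\kappa=1$ one may
take $\mu=2.372$ \cite{VXXZ}. This gives $\theta<0.95$ for $s=2$ and
$\theta<0.8$ for $s=30$. For large $s$ one can approach $\omega/3$,
where $\omega$ is the exponent of matrix multiplication. With the
recently announced bound $\omega\le9/4$ \cite{OpenAI}, the constant
$0.8$ can be replaced by any number above $3/4$. We do not use that
bound.

The following theorem is a version of the search of
\cite{Valiant,KKK}. Amplification by powers and aggregation with
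random signs are Valiant's ideas, and the exponents are those of
\cite{KKK}. We include a proof because we need real entries, tuples of
distinct variables and arbitrarily small thresholds.

\begin{theorem}[Correlation search]${}$\\\label{Search}
Let $(s,\theta)$ be admissible, $0<\rho,\delta\le1/2$, $\tau:=\rho^s$
and $K\ge1$. Given numbers $y^t,z^t_{i,c}\in[-1,1]$ for $t\le l$,
$i\le n$ and $c\le d$, put
\[
C(W,c):=\frac1l\sum_{t=1}^ly^t\prod_{i\in W}z^t_{i,c_i}
\qquad(|W|\le k)\,.
\]
There is a randomized algorithm that always stops in time
$O((\tau^{-2}+Kl)\,n^{\theta k}\ln^2(n/\delta))$ and has the following
property. If at most $K$ tuples satisfy $|C(\pi)|\ge\tau$, then with
probability at least $1-\delta$ it lists exactly the tuples with
$|C(\pi)|\ge\rho$.
\end{theorem}
{\bf Proof:}
Colour the indices $i$ at random with $k$ colours, as in \cite{AYZ}.
Let $I_m$ consist of the pairs $(i,c)$ with $i$ of colour $m$,
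together with a dummy element for which all $z^t$ equal $1$. The
elements of $I_1\times\dots\times I_k$ correspond bijectively to the
tuples whose indices have different colours. A given tuple has this
property with probability at least $k^{-k}$. So $O(\ln(n/\delta))$
colourings cover all tuples, except with probability $\delta/2$. We
describe the work for one colouring.

Put $\lambda:=\kappa(1-1/s)$ and $M:=n^{k/(2+\lambda)}$. Then
$M^\mu=n^{\theta k}$ and $M\ge n^{4/3}$. Divide each $I_m$ into
$O(M^{2/k})$ blocks of size at most $\lceil M^{\lambda/k}\rceil$. A
{\em box} is a product $J_1\times\dots\times J_k$ of blocks. It
contains at most $G:=\lceil M^{\lambda/k}\rceil^k=O(M^\lambda)$
tuples. Let $r$ be the least integer with
$(\rho/\tau)^{2r}\ge2^{k+6}G$, and let $H:=\lceil\tau^{-2r}\rceil$.
Then $r=O(\ln n)$. Since $1/\tau=(\rho/\tau)^{s/(s-1)}$, the
minimality of $r$ gives $H=O(\tau^{-2}M^\kappa)$.

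In one {\em trial} we draw, for each $h\le H$, independent uniform
indices $t_1,\dots,t_r\le l$. We put $Y^h:=y^{t_1}\cdots y^{t_r}$ and
$Z^h_e:=z^{t_1}_e\cdots z^{t_r}_e$ for every element $e$ of every
$I_m$. We also draw independent uniform signs $\eta_e$. For each box
we compute
\[
A:=\frac1H\sum_{h=1}^HY^h\prod_{m=1}^k
\Big(\sum_{e\in J_m}\eta_eZ^h_e\Big)\,.
\]
All inner sums together cost $O(nrH)=O(MH)$. Separate the first $k/2$
colours from the others. The numbers $A$ are then the entries of a
product of an $O(M)\times H$ and an $H\times O(M)$ matrix. These
matrices are built in time $O(MH)$ and multiplied in time
$O(\tau^{-2}M^\mu)$. We say that a box {\em responds} if
$|A|\ge\rho^r/2$.

Expanding the product gives
$A=\sum_\pi\eta_{e_1}\cdots\eta_{e_k}\hat C(\pi)$, where
$\pi=(e_1,\dots,e_k)$ runs over the box. The variables $\hat C(\pi)$
are independent of the signs and have mean $C(\pi)^r$ and variance at
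most $1/H\le\tau^{2r}$.

Suppose that $|C|<\tau$ throughout the box. Then
$\E A^2\le2G\tau^{2r}$, so the box responds with probability at most
$8G(\tau/\rho)^{2r}\le2^{-k-3}$. Suppose instead that the box contains
a tuple $\pi$ with $|C(\pi)|\ge\rho$. By Chebyshev's inequality,
$|\hat C(\pi)|\ge\rho^r/2$ with probability at least $1/2$. Fix
everything except the $k$ signs of $\pi$. The average of
$A\eta_{e_1}\cdots\eta_{e_k}$ over these signs is $\hat C(\pi)$, so
one of their $2^k$ choices gives $|A|\ge|\hat C(\pi)|$. This box
therefore responds with probability at least $2^{-k-1}$.

Run $O(\ln(n/\delta))$ trials and mark the boxes that respond in a
fraction of at least $2^{-k-2}$ of them. By Hoeffding's inequality,
except with probability $\delta/2$, all boxes of the second kind and
no boxes of the first kind are marked, for all colourings. Under the
assumption of the theorem at most $K$ boxes per colouring are then
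marked. Compute $C$ directly in the marked boxes, stopping after $K$
of them, and list the tuples with $|C|\ge\rho$. This costs
$O(KGl)=O(Kl\,n^{\theta k})$ per colouring. \qed

\section{Learning the network}
We can now state the main result. Its proof treats the nodes in their
given order. For each node the correlation search produces a short
list of possible parent sets. One of them is then selected by a
quantitative form of the test on $(2\Delta+1)$-tuples from \cite{WJB}.

\begin{theorem}[Learning faster than exhaustive search]${}$\\\label{Main}
Let $(s,\theta)$ be admissible, $0<\epsilon,\beta\le1$ and
$0<\delta\le1/2$. For every $P\in\B_\alpha$, each of the following
tasks can be solved with probability at least $1-\delta$ in time
\[
O(n^{\theta k+1}\,l^3)\le O(n^{\theta\Delta+2}\,l^3)\,.
\]
\begin{enumerate}
\item[(a)] From $l=O((n/\epsilon)^s\ln(n/\delta))$ observations, find
the graph and the tables of a network $Q\in\B$ with
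$D(P\|Q)\le\epsilon$.
\item[(b)] From $l=O(\beta^{-2s}\ln(n/\delta))$ observations, find the
graph of $P$, provided that all its arrows have strength at least
$\beta$.
\end{enumerate}
\end{theorem}
{\bf Proof:}
Choose a constant $0<c_0<1/24$ with $36dc_0^2\le\nu$ and
$6c_0\le\alpha\chi/(2k)$. Put $\xi:=c_0\sqrt{\epsilon/n}$ in case (a)
and $\xi:=c_0\beta$ in case (b). Set
\[
\rho_0:=\frac{\chi\xi}2\,,\qquad\tau_0:=\rho_0^s\,,\qquad
\zeta_0:=\frac{\alpha\tau_0}{8k}\le\xi\,,\qquad
K:=\lceil128/\tau_0^2\rceil\,.
\]
Let $l$ be a sufficiently large constant multiple of
$\tau_0^{-2}\ln(n/\delta)$. This is the claimed sample size in both
cases. Split the sample into two halves.

\medskip\noindent{\em The sample.}
For a set $V$ of at most $2\Delta$ predecessors of $X_j$, let
$f_j(a|x_V)$ be the conditional relative frequency of $X_j=a$ in the
first half. These numbers are computed only when needed. By
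Hoeffding's inequality, except with probability $\delta/3$, the
frequencies of all tuples of length at most $2\Delta+1$ are within
$\alpha^{2\Delta}\zeta_0/4$ of their probabilities. Since
$P(x_V)\ge\alpha^{2\Delta}$, this implies
\begin{equation}\label{eq:first}
|f_j(a|x_V)-P(X_j=a|x_V)|\le\zeta_0\,.
\end{equation}
In particular all these frequencies are at least $\nu$. The algorithm
gives up if it meets one that is smaller or undefined.

Our tables will have the form $q_i(c|x)=f_i(c|x_{T_i})$, where $T_i$
is a set of at most $\Delta$ predecessors. Fix a first half that
satisfies (\ref{eq:first}). Consider the functions
$y^Q_{S,a,b}\,z^Q_\pi$ with $f=f_j$ in Eq.~(\ref{eq:label}),
$|S|\le\Delta$ and $\pi$ of length at most $k$. Each of them is
bounded by one and involves at most $2k$ of the sets $T_i$. So there
are only $n^{O(\Delta^2)}$ such functions for all $j$ and all choices
of the $T_i$ together. Except with probability $\delta/3$, their means
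$C(\pi)$ on the second half all satisfy
\begin{equation}\label{eq:second}
|C(\pi)-\E_P\,y^Q_{S,a,b}\,z^Q_\pi|\le\tau_0/2\,.
\end{equation}
Since this bound is uniform, we may choose the $T_i$ with the help of
the same data.

\medskip\noindent{\em The algorithm.}
Suppose that $q_1,\dots,q_{j-1}$ have been found, and let $Q$ be the
distribution they define. We build a family of {\em candidates},
starting with the empty set. For each candidate $S$ with $|S|<\Delta$,
each $a,b$ and each $\rho\in\{1/2,1/4,\dots\}$ with $\rho\ge\rho_0$,
run the search of Theorem~\ref{Search} on the values of $y^Q_{S,a,b}$
and $z^Q_{i,c}$, $i<j$, in the second half. If it lists at most
$512/\chi^2$ tuples, then $S\cup\{i\}$ becomes a candidate for every
index $i\notin S$ that occurs in one of them.

Let $T_j$ be a candidate $S$ that minimizes
\begin{equation}\label{eq:score}
\max_{S'}\max_{a,x}|f_j(a|x_S)-f_j(a|x_{S\cup S'})|\,,
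\end{equation}
where $S'$ runs over the candidates. In case (b) we then keep only
those elements of $T_j$ whose strength in the table
$f_j(\cdot|x_{T_j})$ exceeds $\beta/2$. Finally we put
$q_j(a|x):=f_j(a|x_{T_j})$.

\medskip\noindent{\em The running time.}
There are at most $L:=\log_2(1/\rho_0)$ values of $\rho$, and each
candidate produces $O(L)$ new ones. Hence each node has $O(L^\Delta)$
candidates and needs $O(L^\Delta)$ searches. Give each search fresh
random numbers and a failure probability of order
$\delta/(nL^\Delta)$, so that these probabilities sum to at most
$\delta/3$. The searches take total time
\[
O\big(n^{\theta k+1}\,l\,\tau_0^{-2}L^{\Delta+2}\ln^2(n/\delta)\big)\,.
\]
All other steps take time $O(nlL^{2\Delta})$. Every fixed power of $L$
is $O(\tau_0^{-2})$, so both terms are $O(n^{\theta k+1}l^3)$.

\medskip\noindent{\em Correctness.}
Assume that (\ref{eq:first}) and (\ref{eq:second}) hold and that every
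search whose assumption is satisfied returns the correct list. This
has probability at least $1-\delta$. We show by induction on $j$ that
$|q_j-p_j|\le6\xi$ everywhere in case (a), and that $T_j=S_j$ in case
(b). The induction hypothesis gives (\ref{eq:close}) with $\zeta=6\xi$
in case (a) and with $\zeta=\zeta_0$ in case (b). In case (a) we have
$dn\zeta^2\le\nu$. In case (b) we have $4k\zeta/\alpha=\tau_0/2$. In
both cases Theorem~\ref{Few} thus applies whenever $h\le2$ and
$t\ge\tau_0/2$.

Let $S$ be a largest candidate contained in $S_j$. We claim that
$o:=o(S)\le\xi$. Suppose not. Then $S\ne S_j$, so $|S|<\Delta$. By
(\ref{eq:first}) we can apply Theorem~\ref{Missing}, which provides
$a,b$ and a nonempty tuple $\pi$ on $S_j\setminus S$. Consider the
search for $S,a,b$ and the power of two $\rho$ with
$\chi o/2<\rho\le\chi o$. It is carried out because $\rho>\rho_0$. Its
background level $\tau=\rho^s$ satisfies $\tau_0\le\tau\le\rho$.

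We apply Theorem~\ref{Few} to
$g:=\E_P(y^Q_{S,a,b}|X_1,\dots,X_{j-1})$ with $h:=2o$, and combine it
with (\ref{eq:second}). The choice $t=\tau/2$ shows that at most
$128/\tau^2\le K$ tuples have $|C|\ge\tau$. Hence the search returns
the correct list. The choice $t=\rho/2$ shows that this list has at
most $128o^2/\rho^2\le512/\chi^2$ entries. It contains $\pi$, since
$|C(\pi)|\ge2\chi o-\tau_0/2\ge\rho$. So $S\cup\{i\}$ is a candidate
for some $i\in S_j\setminus S$. This contradicts the choice of $S$ and
proves the claim.

By (\ref{eq:osc}) and (\ref{eq:first}), every candidate $S'$ now
satisfies
\[
|f_j(a|x_{S\cup S'})-p_j(a|x)|\le2\xi\qquad\mbox{for all }a,x\,.
\]
Thus the score (\ref{eq:score}) of $S$ is at most $4\xi$, and so is
that of the minimizer $T_j$. Comparing $T_j$ with $T_j\cup S$ gives
\[
|f_j(a|x_{T_j})-p_j(a|x)|\le4\xi+2\xi=6\xi\,.
\]
In case (a) this completes the induction, and (\ref{eq:chain}) and
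(\ref{eq:pinsker}) yield $D(P\|Q)\le36dn\xi^2/\nu\le\epsilon$. In case
(b) the strengths of any index in the two tables differ by at most
$12\xi<\beta/2$. So every parent lies in $T_j$ and is kept, and all
other elements are removed. \qed

\medskip
Part (b) includes the problem of learning a noisy parity of $\Delta$
uniform bits. Its limiting coefficient $\omega/3$ equals the one
obtained for that special case in \cite{Valiant,KKK}.

We return to samples of linear size, as considered in \cite{WJB}.
Removing an arrow of strength $\beta$ from a positive table changes
the distribution by $O(\beta^2)$ in relative entropy. Hence no method
can detect arrows of strength $o(n^{-1/2})$ in such a sample. The next
theorem covers almost all of the remaining range.

\begin{theorem}[Linear sample size]${}$\\\label{Linear}
For every $0<\gamma\le1/2$ there is a $\theta<1$, depending only on
$\gamma$, with the following property. Fix $\epsilon$ and $\delta$.
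Let all arrows of $P\in\B_\alpha$ have strength at least
$n^{\gamma-1/2}$. Then $O(n)$ observations and time
$O(n^{\theta\Delta+5})$ suffice to find, with probability at least
$1-\delta$, the graph of $P$ and a network $Q$ on this graph with
$D(P\|Q)\le\epsilon$.
\end{theorem}
{\bf Proof:}
Theorem~\ref{Main}(b) with $s=1+\gamma$ finds the graph from
$O(n^{1-\gamma}\ln n)$ observations, except with probability
$\delta/2$. Take as tables the conditional frequencies in $l'$ further
observations. Except with probability $O(n)e^{-\Omega(l')}$, all
tuples on the sets $S_j\cup\{j\}$ have frequency at least
$\alpha^{\Delta+1}/2$. By (\ref{eq:chain}) and (\ref{eq:pinsker}),
$D(P\|Q)$ is then at most a constant times the sum of the squared
errors of these $O(n)$ frequencies. This sum has mean $O(n/l')$. By
Markov's inequality it suffices to take $l'=O(n/(\epsilon\delta))$.
\qed

\medskip
It remains to explain why positivity was assumed. The strong
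exponential time hypothesis, in its randomized form, implies that
satisfiability of formulas in conjunctive normal form with $v$
variables cannot be decided in time $2^{cv}$ times a polynomial for
any $c<1$. We use the reduction to covering problems from \cite{PW}
and the known connection between set cover and finding relevant
variables (see e.g.\ \cite{KST}).

\begin{theorem}[Tables with zeros]${}$\\\label{Hard}
Let $d=2$ and $0<\gamma\le1$. Suppose that for every $P\in\B$ an
algorithm finds, with probability $2/3$ and in time
$n^{\Delta-\gamma}(2/\epsilon)^{O(1)}$, the graph and the tables of
some $Q\in\B$ with $D(P\|Q)\le\epsilon$. Then, in the same machine
model, satisfiability can be decided with bounded error in time
$2^{(1-\gamma/\Delta)v}$ times a polynomial in the length of the
formula.
\end{theorem}
{\bf Proof:}
We may assume that no clause is empty. Divide the variables of the
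formula into $\Delta$ groups of size at most $\lceil v/\Delta\rceil$.
Let $U$ consist of the clauses and one label for each group, and put
$m:=|U|$. For each assignment to a group, form the subset of $U$ that
consists of the label of the group and the clauses satisfied by the
assignment. The formula is satisfiable if and only if $\Delta$ of
these sets cover $U$.

The network begins with independent bits $Z_e$, $e\in U$. Each equals
$1$ with the same probability, a power of two between $1/(4m)$ and
$1/(2m)$. For each of the above sets there follows a chain of binary
OR gates that computes the OR of its bits. The last variable $Y$ is
the OR of all $Z_e$. We have $n=O(m2^{v/\Delta})$, and each entry of
an observation can be generated in time polynomial in the length of
the formula. If the formula is satisfiable, then $Y$ is the OR of
$\Delta$ earlier variables, so $P\in\B$.

Every variable before $Y$ is the OR over a subset of one of our sets.
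Run the algorithm with $\epsilon:=1/(200m^2)$ for the stated time.
Accept if it returns at most $\Delta$ parents of $Y$ whose subsets
cover $U$. An unsatisfiable formula is never accepted.

Suppose that the subsets miss some $e\in U$. Consider the outcome in
which all $Z$-bits vanish and the outcome in which only $Z_e$ is $1$.
Both have probability at least $1/(8m)$. They agree on the returned
parents and differ in $Y$. For one of them, say $x$, the table of $Q$
therefore gives the correct value of $Y$ probability at most $1/2$.
Let $x'$ be $x$ with $Y$ flipped. Then $P(x')=0$ and $Q(x')\ge Q(x)$,
so
\[
|P(x)-Q(x)|+|P(x')-Q(x')|\ge P(x)\ge\frac1{8m}\,.
\]
By (\ref{eq:pinsker}) we get $D(P\|Q)\ge1/(128m^2)>\epsilon$. Hence a
satisfiable formula is accepted with probability at least $2/3$. \qed

\section{Conclusions}
For networks with known order and in-degree $\Delta$, expected
relative entropy $\epsilon$ requires $(1+o(1))\Delta n\ln n/\epsilon$
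observations, and this number suffices. If the tables are bounded away
from zero, a sample that is larger by an arbitrarily small power of
$n$ reduces the coefficient of $\Delta$ in the exponent of the running
time below one. The result is still a network of in-degree $\Delta$.
With larger polynomial samples, or with logarithmic samples and arrows
of constant strength, the coefficient approaches $\omega/3$.

These gains are asymptotic, since they rely on fast matrix
multiplication and the constants grow quickly with $\Delta$. We do not
know whether a coefficient below one is possible with only
$O(n\log n)$ observations. We also do not know whether it is possible
with an almost linear sample for tables with zeros when the output may
be an arbitrary distribution.

\begin{thebibliography}{99}
\small

\bibitem{WJB} P.~Wocjan, D.~Janzing, and T.~Beth. Required sample size
for learning sparse Bayesian networks with many variables.
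arXiv:cs/0204052, 2002.

\bibitem{CDKS} C.~Canonne, I.~Diakonikolas, D.~Kane, and A.~Stewart.
Testing Bayesian networks. arXiv:1612.03156, 2016.

\bibitem{BCD} J.~Brustle, Y.~Cai, and C.~Daskalakis. Multi-item
mechanisms without item-independence: learnability via robustness.
arXiv:1911.02146, 2019.

\bibitem{BGJSV} A.~Bhattacharyya, S.~Gayen, P.~George John, S.~Sen,
and N.~V. Vinodchandran. Distribution learning meets graph structure
sampling. arXiv:2405.07914, 2024.

\bibitem{Koehler} F.~Koehler. A note on minimax learning of tree
models. Manuscript, 2020.

\bibitem{Hoeffgen} K.-U. H\"offgen. Learning and robust learning of
product distributions. In {\em Proc.\ COLT}, 1993.

\bibitem{TK} M.~Teyssier and D.~Koller. Ordering-based search: a
simple and effective algorithm for learning Bayesian networks. In {\em
Proc.\ UAI}, 2005.

\bibitem{BH} A.~Barik and J.~Honorio. Learning discrete Bayesian
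networks in polynomial time and sample complexity. arXiv:1803.04087,
2018.

\bibitem{GA} M.~Gao and B.~Aragam. Efficient Bayesian network
structure learning via local Markov boundary search. arXiv:2110.06082,
2021.

\bibitem{Valiant} G.~Valiant. Finding correlations in subquadratic
time, with applications to learning parities and the closest pair
problem. {\em J.~ACM}, 62(2), 2015.

\bibitem{KKK} M.~Karppa, P.~Kaski, and J.~Kohonen. A faster
subquadratic algorithm for finding outlier correlations.
arXiv:1510.03895, 2015.

\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic
determination of minimax rates of convergence. {\em Ann.\ Statist.},
27, 1999.

\bibitem{DJ} D.~Donoho and I.~Johnstone. Minimax risk over
$\ell_p$-balls for $\ell_q$-error. {\em Probab.\ Theory Related
Fields}, 99, 1994.

\bibitem{HT} D.~Horvitz and D.~Thompson. A generalization of sampling
without replacement from a finite universe. {\em J.~Amer.\ Statist.\
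Assoc.}, 47, 1952.

\bibitem{HK} M.~Heidari and R.~Khardon. Learning DNF through
generalized Fourier representations. arXiv:2506.01075, 2025.

\bibitem{RRZ} J.~Robins, A.~Rotnitzky, and L.~Zhao. Estimation of
regression coefficients when some regressors are not always observed.
{\em J.~Amer.\ Statist.\ Assoc.}, 89, 1994.

\bibitem{LeGall} F.~Le~Gall. Faster algorithms for rectangular matrix
multiplication. In {\em Proc.\ FOCS}, 2012. arXiv:1204.1111.

\bibitem{VXXZ} V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. New
bounds for matrix multiplication: from alpha to omega. In {\em Proc.\
SODA}, 2024. arXiv:2307.07970.

\bibitem{OpenAI} OpenAI. An upper bound of $9/4$ for the matrix
multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. {\em
J.~ACM}, 42(4), 1995.

\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility
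of faster SAT algorithms. In {\em Proc.\ SODA}, 2010.

\bibitem{KST} C.~Koch, C.~Strassle, and L.-Y. Tan. Superpolynomial
lower bounds for decision tree learning and testing. arXiv:2210.06375,
2022.

\end{thebibliography}

\end{document}
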